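\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}

\title{Fourier analytic learning of Gaussian mixtures\\ with unknown covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent samples from a mixture of at most $k$ Gaussians on $\R^d$ with nearly uniform weights. Chakraborty and Narayanan learn such a mixture in polynomial time when all covariances equal a known matrix $\sigma^2I$, $k\ge2^d$, and the centers are $c\sigma\sqrt d$ apart, for any constant $c>0$. We show that the covariance need be neither known nor spherical. If the components share an arbitrary unknown covariance and have Mahalanobis separation $\Delta$, we learn all parameters to accuracy $\epsilon$ in time $\poly(k/\epsilon)\exp(O(d+d^2/\Delta^2))$, times the logarithm of the condition number. This is polynomial when $d=O(\log k)$ and $\Delta\ge cd/\sqrt{\log k}$. The separation matches the known lower bounds for spherical components, and the bound on $d$ is necessary for statistical query algorithms. We also treat components with different, mutually comparable covariances. In dimension $O(\log k)$ they can be learned in polynomial time whenever all pairwise Hellinger affinities lie between $k^{-1/c}$ and $k^{-c}$, even if some centers coincide.
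\end{abstract}

\section{Introduction}

Recovering a Gaussian mixture from unlabeled samples is among the oldest problems in statistics. Much of the algorithmic work on it asks how close the components may be before the cost ceases to be polynomial in their number. The sharpest answers assume that the shape of the noise is known in advance.

The general problem is the following. We observe independent samples from
\[
\mu=\sum_{j=1}^{k_0}w_j\,\cN(y_j,\Sigma_j),\qquad k_0\le k,\quad \Sigma_j\succ0 .
\]
An algorithm \emph{learns $\mu$ to accuracy $\epsilon$} if it returns $k_0$ triples which, after relabeling, satisfy
\[
|\hat w_j-w_j|\le\epsilon w_j,\qquad |\Sigma_j^{-1/2}(\hat y_j-y_j)|\le\epsilon,\qquad
\|\Sigma_j^{-1/2}\hat\Sigma_j\Sigma_j^{-1/2}-I\|_F\le\epsilon .
\]
Two components are compared through
\[
a_{ij}=|\Sigma_i^{-1/2}(y_i-y_j)|,\qquad b_{ij}=\|\Sigma_i^{-1/2}\Sigma_j\Sigma_i^{-1/2}-I\|_F .
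\]
All these quantities are affine invariant. When the covariances agree up to constant factors, the Hellinger affinity of components $i$ and $j$ is $\exp(-\Theta(a_{ij}^2+b_{ij}^2))$.

Chakraborty and Narayanan \cite{CN} treat $\Sigma_j=\sigma^2I$ with $\sigma$ known, by deconvolution in the Fourier domain. They obtain polynomial time at separation $C\sigma\min\{\sqrt d,\sqrt k\}$ for uniform weights, and at separation $c\sigma\sqrt d$, for any $c>0$, when $k\ge2^d$. Their method divides by the Fourier transform of the noise, and they leave unknown and non-spherical covariances open. In the present paper we prove the following.

\begin{main}
Fix $c\in(0,1)$; implied constants depend only on $c$. Let $k\ge2$ and $\epsilon\in(0,\frac12)$, and suppose that all weights lie in $[c/k,1/(ck)]$. Let $\Lambda=\log(2\|\Sigma_1\|\,\|\Sigma_1^{-1}\|)$. There are randomized algorithms, given only $k,c,\epsilon$ and the bound $\Delta$ or $\sigma$ below, that achieve the following with probability at least $9/10$.
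\begin{enumerate}
\item Suppose that all $\Sigma_j$ are equal and $a_{ij}\ge\Delta$ for $i\ne j$. Then $\mu$ is learned to accuracy $\epsilon$ with
\[
n=(k/\epsilon)^{O(1)}\exp\big(O(d+d^2/\Delta^2)\big)
\]
samples and $n\Lambda$ operations. In particular, $n=\poly(k/\epsilon)$ if $d\le c^{-1}\log k$ and $\Delta\ge cd/\sqrt{\log k}$.
\item Suppose that $d\le c^{-1}\log k$ and, for all $i\neq j$,
\[
c\,\Sigma_i\preceq\Sigma_j,\qquad a_{ij}+b_{ij}\ge c\sqrt{\log k},\qquad a_{ij}\le c^{-1}\sqrt{\log k}.
\]
Then $\mu$ is learned to accuracy $\epsilon$ with $n=\poly(k/\epsilon)$ samples and $n\Lambda$ operations.
\item Let $d$ be arbitrary. Suppose that all $\Sigma_j$ equal an unknown $\Sigma\preceq\sigma^2I$, and that $|y_i-y_j|\ge\sigma\min\{c\sqrt d,\,5w_{\min}^{-1/2}\}$ for $i\ne j$. Then $\poly(k,d,1/\epsilon)$ samples and operations recover each $w_j$ within $\epsilon w_j$, each $y_j$ within $\epsilon\sigma$, and $\Sigma$ within $\epsilon\sigma^2$ in Frobenius norm.
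\end{enumerate}
\end{main}

We count arithmetic operations, comparisons, elementary functions and random draws on real numbers at unit cost. The success probability can be raised in the usual way, by repeating and keeping an output that is close to a majority of the outputs. For $\Sigma_j=\sigma^2I$, parts 3 and 1 imply the first and second assertions, respectively, of the main theorem of \cite{CN}.

\subsection{Earlier works on Gaussian mixture learning}

Provable algorithms under a separation condition begin with \cite{Das}. For known spherical covariance, Regev and Vijayaraghavan \cite{RV} showed that separation of order $\sqrt{\log k}$ suffices for polynomial sample complexity, and that it is necessary already when $d=\Theta(\log k)$. Liu and Li \cite{LL} reached $\log^{1/2+c}k$ in polynomial time. Diakonikolas and Kane \cite{DK} reached $C\sqrt{\log(k/\epsilon)}$ when the largest distance between centers is comparable to the smallest. Polynomial-time density estimation for a common spherical covariance, without separation, was obtained recently in \cite{DD}.

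The closest work in low dimension is by Qiao, Guruganesh, Rawat, Dubey and Zaheer \cite{Q}, again for known covariance. For $d=O(\log k/\log\log k)$ their algorithm is polynomial at separation $\frac d{\sqrt{\log k}}\sqrt{\log\frac{\log k}d}$. In the same range they prove that separation $o(d/\sqrt{\log k})$ forces superpolynomially many samples.

For arbitrary unknown covariances, the algorithms of \cite{MV,BeS,Bak} are polynomial only for fixed $k$. The smoothed analysis of \cite{GHK} needs $d=\Omega(k^2)$. For a common unknown covariance and overlap $k^{-C}$ with $C$ large, Buhai and Steurer \cite{BS} find a nontrivial bipartition of the components in quasi-polynomial time. Anderson, Bafna, Buhai, Kothari and Steurer \cite{ABBKS} cluster well-separated mixtures of this kind in time $d^{O(\log k)}f(k)$. A statistical query lower bound of $d^{\Omega(\log k)}$ holds when $d\ge(\log k\log d)^2$ \cite{DKKLP}. Recent statistical work on a common covariance \cite{Bui,LZ} gives rates whose exponents deteriorate with $k$.

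\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\hline\hline
Reference & covariances & separation, regime & time\\ \hline
\cite{CN} & known & $c\sqrt d$,\ \ $k\ge2^d$ & polynomial\\
\cite{Q} & known & $\frac d{\sqrt{\log k}}\sqrt{\log\frac{\log k}d}$,\ \ $d=O(\frac{\log k}{\log\log k})$ & polynomial\\
\cite{LL} & known & $\log^{1/2+c}k$,\ \ all $d$ & polynomial\\
\cite{DK} & known & $C\sqrt{\log(k/\epsilon)}$,\ \ comparable diameter & polynomial\\
\cite{BS,ABBKS} & common, unknown & well separated,\ \ all $d$ & superpolynomial\\
\cite{MV,Bak} & arbitrary & all $d$ & at least $2^k$\\
This paper & common, unknown & $cd/\sqrt{\log k}$,\ \ $d=O(\log k)$ & polynomial\\
This paper & comparable, unknown & $c\sqrt{\log k}$,\ \ $d=O(\log k)$, comparable diameter & polynomial\\ \hline
\end{tabular}
\caption{Comparison with earlier work. Here $c$ is any positive constant and $C$ is a large one.}
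\end{table}

\subsection{Our contributions}
\begin{enumerate}
\item In logarithmic dimension, an unknown common covariance does not change the order of the separation needed for polynomial time.
\begin{enumerate}
\item Part 1 meets the lower bound of \cite{Q} for $d=O(\log k/\log\log k)$ and that of \cite{RV} for $d=\Theta(\log k)$. Even for known covariance it removes the doubly logarithmic losses of \cite{Q}.
\item No polynomial statistical query algorithm exists once $d/\log k\to\infty$ (Proposition~\ref{p:sq}).
\end{enumerate}
\item Part 2 lets every component have its own unknown covariance, at an arbitrarily small constant multiple of the separation $\sqrt{\log k}$. We know of no earlier polynomial bound in this setting, even on the number of samples. Unlike part 1, it needs a bound on the diameter of the set of centers.
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{s:out} describes the ideas, and Section~\ref{s:pre} contains the reductions. Sections~\ref{s:com} and~\ref{s:uneq} treat equal and unequal covariances. Sections~\ref{s:dis} and~\ref{s:con} discuss the hypotheses and the remaining questions. Proofs are in the appendices.

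\section{Outline of techniques used}\label{s:out}

Since no weight is very small, the far tail of a projection of $\mu$ is governed by its outermost component. The difference of two extreme quantiles cancels the position of that component and leaves its standard deviation, up to a constant factor. This is a quantile counterpart of the use of high moments in \cite{BS}. It lets us find coordinates in which all covariances are well conditioned.

For a common covariance $\Sigma$, we alternate between estimating the noise and removing it. Suppose that we know a matrix $S$ with $\Sigma-S$ of order $\eta I$. We deconvolve by $S$, using a frequency cutoff and Monte Carlo evaluation as in \cite{CN}. The superlevel sets of the result are close to unions of congruent ellipsoids. The difference of the support functions of two such sets determines the ellipsoid, however much the ellipsoids overlap. This lets us halve $\eta$. When $\eta$ is a small multiple of $\Delta^2/d$, the components have come apart, and a contraction, in the spirit of the local iteration of \cite{RV}, gives any desired accuracy. The cutoff is chosen so that the truncation error of each component decays away from its center. The cost is then governed by the local density of the centers, and not by $k$.

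With unequal covariances there is no common factor to divide by, and we use the Fourier--Laplace transform $\E e^{z\cdot X}$ at complex $z$. Letting one component dominate a transform and then subtracting it goes back to Teicher's proof of identifiability \cite{Tei}; here we must do so at polynomial cost. On the subspace $(1+i)\R^d$, the modulus of a component's transform depends on its center and not on its covariance. A small step off this subspace, at a random point, reveals the covariance. After multiplication by a Gaussian penalty, the $k$ terms become bumps with well-separated peaks. At the maximum of their sum a single term dominates. We estimate it and subtract only half of what remains of it. The other terms are untouched, so errors do not accumulate.

\section{Preprocessing \& Reduction}\label{s:pre}

\textbf{Conventions.} We write $|u|_A=(u^\top Au)^{1/2}$, and $\gamma_\Gamma$ for the density of $\cN(0,\Gamma)$. The product $z\cdot w$ is bilinear. The letter $C$ denotes constants that depend only on $c$ and may change from line to line. They never depend on the large constants $L$ and $R$ chosen later, although $O(\cdot)$ may.

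In this section, until Lemma~\ref{l:red}, assume that $c\Sigma_i\preceq\Sigma_j$ for all $i,j$. Put $K=3/\sqrt c$ and $t_0=(1+2\log(9k/c))^{1/2}$. Given a sample, let $q_s(u)$ be the largest $q$ such that a fraction at least $2e^{-s^2/2}$ of the sample satisfies $u\cdot x\ge q$. Set
\[
\phi(u)=\big(q_{3t_0}(u)-q_{t_0}(u)\big)/t_0 .
\]

\begin{lemma}\label{l:quant}
With $dk^{O(1)}\log(2/\delta)$ samples and probability $1-\delta$, we have $K^{-1}|u|_{\Sigma_1}\le\phi(u)\le K|u|_{\Sigma_1}$ for all $u\in\R^d$.
\end{lemma}

\begin{alg}[Whiten]\label{a:wh}
Fix a $1/(16K^4)$-net of the unit sphere, and start from $A=I/\max_a\phi(e_a)$. Repeat the following while either step applies.
\begin{itemize}
\item If a net point $u$ has $\phi(A^\top u)\le1/(2K)$, replace $A$ by $(I+uu^\top)A$.
\item If a net point $u$ has $\phi(A^\top u)\ge2K$, replace $A$ by $(I-\frac12uu^\top)A$.
\end{itemize}
Return $A\sqrt c/(4K^2)$.
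\end{alg}

\begin{lemma}\label{l:wh}
On the event of Lemma~\ref{l:quant}, Algorithm~\ref{a:wh} stops after $O(d\Lambda)$ steps. Its output $A$ satisfies $\kappa^{-1}I\preceq A\Sigma_jA^\top\preceq I$ for all $j$, where $\kappa=256K^8/c^2$.
\end{lemma}

Each step costs $e^{O(d)}$ evaluations of $\phi$. By affine invariance, we may therefore assume in parts 1 and 2 that
\begin{equation}\label{e:white}
\kappa^{-1}I\preceq\Sigma_j\preceq I\qquad\text{for all }j .
\end{equation}
The next reduction combines the spectral projection of \cite{VW} with the projecting and patching scheme of \cite{CN}.

\begin{lemma}\label{l:red}
Part 1 of the Main Theorem implies part 3.
\end{lemma}

\section{Analysis for a common covariance}\label{s:com}

Let all covariances equal $\Sigma$, and assume \eqref{e:white}. We may also assume that $\Delta\le\sqrt d$. A \emph{stage} is a known pair $(S,\eta)$, with $S$ symmetric and $0<\eta\le1$, such that
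\[
\kappa^{-1}I\preceq\Gamma\preceq I,\qquad\text{where }\Gamma=(\Sigma-S)/\eta .
\]
The pair $(0,1)$ is a stage. For a given stage put
\[
m_j=\frac{y_j}{\sqrt\eta},\qquad g(x)=\sum_jkw_j\,\gamma_\Gamma(x-m_j),\qquad D=\frac\Delta{\sqrt{\kappa\eta}},\qquad H=d+\frac{d^2}{D^2}.
\]
The points $m_j$ are $D$-separated. We draw once $O(k\log(k/\delta))$ samples, called \emph{anchors}. A sample falls within $2\sqrt d$ of a given $y_j$ with probability at least $3c/(4k)$. So with probability $1-\delta$, every $y_j$ is within $2\sqrt d$ of an anchor.

\subsection{Deconvolution}
Let $U_1,\dots,U_{2d+1}$ be independent and uniform on $[0,\frac1{2d+1}]$, and let $\psi(s)=\mathbb P[\sum_lU_l\ge s-1]$. This is an explicit spline, equal to $1$ for $s\le1$ and to $0$ for $s\ge2$. Such repeated convolutions are a standard source of cutoffs with controlled derivatives \cite[\S1.3]{Hor}. Let $T_\rho$ be the Fourier multiplier with symbol $\chi(\xi)=\psi(|\xi|^2/\rho^2)$.

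\begin{lemma}\label{l:trunc}
Let $\rho\ge\sqrt d$ and $\frac1{2\kappa}I\preceq\Gamma'\preceq2I$. Let $Q$ be a polynomial of degree at most two whose coefficients have absolute sum at most $1$. Then for all $x$,
\[
\big|(I-T_\rho)(Q\gamma_{\Gamma'})(x)\big|\le e^{Cd-\rho^2/(32\kappa)}\big(1+|x|/\sqrt d\big)^{-2d}.
\]
\end{lemma}

\subsection{Monte Carlo access to the deconvolved mixture}
Let $\xi$ be uniform on the ball $B$ of radius $\sqrt2\rho$, and let $X\sim\mu$ be independent of it. Fourier inversion gives
\begin{equation}\label{e:mc}
T_\rho g(x)=\frac{k\operatorname{vol}(B)}{(2\pi)^d}\,\E\Big[\chi(\xi)\,e^{\xi^\top S\xi/(2\eta)}\cos\big(\xi\cdot(x-X/\sqrt\eta)\big)\Big].
\end{equation}
Since $S\preceq\Sigma\preceq I$, the random variable is bounded by $e^{\rho^2/\eta}$. Hence, for $\rho^2=O(H)$, Hoeffding's inequality gives $T_\rho g(x)$ within $\tau$, with probability $1-\delta$, from $(k/\tau)^2e^{O(H/\eta)}\log(2/\delta)$ samples. We use fresh samples for every evaluation. If $f$ is a known Gaussian, $T_\rho f(x)$ is evaluated in the same way from its explicit Fourier transform.

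\subsection{Level sets}
Put $\theta=1/500$ and $r(x)=\min_j|x-m_j|_{\Gamma^{-1}}$.

\begin{lemma}\label{l:level}
There is a constant $C_1$ such that the following holds with $t=\sqrt{C_1H}$. In time $k^{O(1)}e^{O(H/\eta)}\log(2/\delta)$, and with probability $1-\delta$, we can compute sets $A_t$ and $A_{2t}$ with
\[
\{x\in\Z^d:r(x)\le(1-\theta)s\}\subseteq A_s\subseteq\{x\in\Z^d:r(x)\le(1+\theta)s\}\qquad(s=t,2t).
\]
\end{lemma}

\begin{lemma}\label{l:halve}
From these sets we can compute a symmetric $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\frac18$, within the same time bound. The pair $\big(S+\eta(\hat\Gamma-\frac38I),\ \eta/2\big)$ is then a stage.
\end{lemma}

\subsection{The learning algorithm}
Let $\cS=\{0\}\cup\{\pm e_a\}\cup\{e_a+e_b:a<b\}\subset\R^d$. Any values on $\cS$ are interpolated by a unique polynomial of degree at most two. Let $L$ be a large constant, and let $T=T_{L\sqrt d}$. For a tuple $P=(P_j)$ of concave quadratics, define
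\[
\cR_j(P)=\sum_lTe^{P_l}-e^{P_j}.
\]

\begin{alg}[Sharpen]\label{a:sh}\
\begin{enumerate}
\item Start from the stage $(0,1)$, and apply Lemmas~\ref{l:level} and~\ref{l:halve} until $D\ge L\sqrt d$.
\item Compute $A_t$ for this last stage. Group together its points at distance at most $4t$, and pick one point $v_j$ from each group.
\item Let $P_j^0$ interpolate $\log Tg$ on $v_j+\cS$. For $n\ge0$, let $P_j^{n+1}$ interpolate $\log(Tg-\cR_j(P^n))$ on $v_j+\cS$. Stop after $O(d+\log(1/\epsilon))$ iterations.
\item Write $e^{P_j}=\omega_j\gamma_{\Gamma_j}(\cdot-m_j')$ for the last iterate. Return $\hat w_j=\omega_j/k$, $\hat y_j=\sqrt\eta\,m_j'$ and $\hat\Sigma=S+\eta\Gamma_1$.
\end{enumerate}
\end{alg}

\begin{proposition}\label{p:sh}
If $L$ is a sufficiently large constant, Algorithm~\ref{a:sh} learns $\mu$ to accuracy $\epsilon$ with probability $1-\delta$, in time $(k/\epsilon)^{O(1)}e^{O(d^2/\Delta^2)}\log(2/\delta)$.
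\end{proposition}

Together with Lemma~\ref{l:wh}, this proves part 1, with failure probability $\delta$ at the cost of a factor $\log(2/\delta)$.

\section{Estimating unequal covariances}\label{s:uneq}

Put $N=\log k$. Under the hypotheses of part 2, we arrange \eqref{e:white} and move the origin to one sample. With probability $0.99$, that sample is within $10\sqrt d$ of its center. There are then constants $\beta,r_0>0$, depending only on $c$, such that
\begin{equation}\label{e:norm}
d\le r_0N,\quad 0\preceq\Sigma_j\preceq I,\quad|y_j|\le r_0\sqrt N,\quad|y_i-y_j|+\|\Sigma_i-\Sigma_j\|_F\ge2\beta\sqrt N\quad(i\ne j).
\end{equation}
For $z\in\mathbb C^d$ write
\[
M(z)=\E e^{z\cdot X}=\sum_jG_j(z),\qquad G_j(z)=w_j\exp\big(z\cdot y_j+\tfrac12z^\top\Sigma_jz\big).
\]
Draw $\omega\sim\cN(0,I)$. For $R\ge1$, $0<\lambda\le\frac12$ and $p=(s,t)\in\R^{2d}$, define
\[
z(p)=(1+i)R(\omega+s)+(1-i)\lambda t/2,\qquad \ell_j(p)=\log|G_j(z(p))|-\tfrac R2|p|^2 .
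\]

\begin{lemma}\label{l:peaks}
Each $\ell_j$ is a quadratic with Hessian between $-\frac32RI$ and $-\frac12RI$. Let $p_j$ be its maximizer. There are positive constants $\lambda,\delta_0,C_2$, independent of $R$, such that with probability at least $0.98$,
\[
|\omega|\le C_2\sqrt N,\qquad|p_j|\le C_2\sqrt N,\qquad|p_i-p_j|\ge\delta_0\sqrt N\quad\text{for all }i\ne j .
\]
\end{lemma}

Let $\mathcal G$ be a $\delta_0\sqrt N/100$-net, of size $k^{O(1)}$, of the ball of radius $C_2\sqrt N$ in $\R^{2d}$. Take $Z=CR\sqrt N\ge\max\{1,r_0\sqrt N\}$ and $h=1/(100Z)$, with $C$ so large that all the \emph{probes} $z(p)+hq$, for $p\in\mathcal G$ and $q\in\cS$, have norm at most $Z$. Let $K_0\ge R\delta_0^2$ be a constant, depending on $R$, such that $|\ell_j|\le K_0N$ on that ball and $\big|\log|G_j(z)|\big|\le K_0N$ for $|z|\le Z$. We measure the error of an estimate of component $j$ by
\[
\operatorname{err}_j=|\log(\hat w_j/w_j)|+|\hat y_j-y_j|+\|\hat\Sigma_j-\Sigma_j\|_F .
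\]

\begin{lemma}\label{l:read}
Let $|z_0|\le Z$ and $\zeta\le1/100$. From the values of $G_j$ on $z_0+h\cS$, each with relative error at most $\zeta$, we can compute an estimate with $\operatorname{err}_j\le CdZ^4\zeta$. Moreover, every $|G_l|$ varies by a factor at most $e^{0.06}$ on $z_0+h\cS$.
\end{lemma}

\begin{alg}[Peel]\label{a:pe}
Compute the empirical version $\tilde M$ of $M$ at all probes. Maintain a list of records, initially empty. A record consists of a label in $\mathcal G$, an estimate $\hat G$ of a component, and a level $\alpha$. Repeat:
\begin{enumerate}
\item Put $\tilde F=\tilde M-\sum_{\rm records}(1-\alpha)\hat G$. Let $\hat p\in\mathcal G$ maximize $|\tilde F(z(p))|\,e^{-R|p|^2/2}$.
\item Select the record whose label is within $\delta_0\sqrt N/2$ of $\hat p$. If there is none, create one with label $\hat p$, level $1$ and $\hat G=0$.
\item If its level is at most $\epsilon e^{-3K_0N}$, return the estimates in all records.
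\item Otherwise apply Lemma~\ref{l:read} to the values of $\tilde F+(1-\alpha)\hat G$ on $z(\hat p)+h\cS$. Replace $\hat G$ by the result, and halve $\alpha$.
\end{enumerate}
\end{alg}

\begin{proposition}\label{p:pe}
Assume \eqref{e:norm}, and let $R$ be a sufficiently large constant. With probability at least $0.97$, Algorithm~\ref{a:pe} returns exactly one estimate for each component, and $\operatorname{err}_j\le\epsilon$ for all $j$. It uses $\poly(k/\epsilon)$ samples and operations.
\end{proposition}

By \eqref{e:white}, running it with $\epsilon/(2\kappa)$ in place of $\epsilon$ proves part 2.

\section{Discussions}\label{s:dis}

\subsection{Why logarithmic dimension?}
The restriction $d=O(\log k)$ in part 1 is forced by the unknown covariance, at least for statistical query algorithms. Such an algorithm submits functions with values in $[-1,1]$ and receives their expectations up to a given tolerance. The next statement is a variant of the parallel pancakes bounds of \cite{DKS,DKKLP}, adapted to dimensions just above $\log k$.

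\begin{proposition}\label{p:sq}
For every $A>0$ there is $B>0$ such that the following holds for all large $k$ and all $d\ge B\log k$. Any statistical query algorithm of tolerance $k^{-A}$ that learns the mixtures of part 1 to accuracy $1/10$, with probability $9/10$, makes more than $k^A$ queries. This holds already for $c=\frac12$, $\Delta=k$ and $\Lambda=O(\log k)$.
\end{proposition}

\subsection{About the assumptions in part 2}
Comparability of the covariances serves only to reach \eqref{e:norm}. Proposition~\ref{p:pe} itself allows singular covariances. The separation $c\sqrt{\log k}$ cannot be replaced by $o(\sqrt{\log k})$, since the hard instances of \cite{RV} have their centers in a ball of radius $O(\sqrt{\log k})$. The upper bound on $a_{ij}$ controls the variance of $e^{z\cdot X}$ and the size of $\mathcal G$. We do not know whether it is necessary.

\section{Conclusion and open problems}\label{s:con}

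In dimension $O(\log k)$, a mixture with an arbitrary unknown common covariance can be learned in polynomial time at separation $cd/\sqrt{\log k}$. Comparable unequal covariances can be handled at separation $c\sqrt{\log k}$ when the centers have diameter $O(\sqrt{\log k})$. The main problem left open is to remove this diameter bound. Our polynomials also have large degrees, depending on $c$, which we have not tried to optimize.

\appendix
\section{Technical Discussions}\label{s:tech}

\subsection{Volumes, nets and packing}
A ball of radius $\varrho$ in $\R^n$ has volume at most $(2\pi e\varrho^2/n)^{n/2}$. Hence its volume and its number of integer points are at most $e^{C(n+\varrho^2)}$. These points can be listed in polynomial time each. After rescaling, they give nets of the unit ball or sphere with any constant mesh and $e^{O(n)}$ points.

\begin{lemma}\label{l:pack}
Let the points $m_j\in\R^d$ be $D$-separated, and let $H=d+d^2/D^2$. For all $x$ and all $a>0$,
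\[
\sum_j\big(1+|x-m_j|/\sqrt d\big)^{-2d}\le e^{CH},\qquad\sum_je^{-a|x-m_j|^2}\le e^{CH+d/a}.
\]
\end{lemma}
\begin{proof}
By comparing volumes, at most $2^{(n+1)d}(1+\sqrt d/D)^d$ of the points lie within $2^n\sqrt d$ of $x$. A point at distance more than $2^{n-1}\sqrt d$ contributes at most $2^{-2(n-1)d}$ to the first sum. Sum over $n\ge0$, and use $d\log(1+\sqrt d/D)\le d^{3/2}/D\le H$. The second bound follows, because $2d\log(1+|x|/\sqrt d)\le2\sqrt d|x|\le a|x|^2+d/a$.
\end{proof}

\subsection{Standard facts}
We use the following; see \cite{Ver} for the first three.
\begin{itemize}
\item With $O(d\tau^{-2}\log(2/\delta))$ samples and probability $1-\delta$, the empirical masses of all half-spaces are within $\tau$ of their probabilities.
\item Projection onto a uniformly random $m$-dimensional subspace of $\R^n$, with $C\log k\le m\le n$, multiplies the distances among $k$ given points by at least $\frac12\sqrt{m/n}$, with probability $0.99$.
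\item For symmetric $E$, the norm $\|E\|$ is at most twice the maximum of $|u^\top Eu|$ over a $\frac14$-net of the sphere.
\item A quadratic bounded by $1$ on $\cS$ has all coefficients bounded by $4$, since they are first and second differences of its values.
\end{itemize}

\section{Proofs}

\subsection{Proof of Lemma~\ref{l:quant}}
Fix $u\ne0$. Put $\sigma_j=|u|_{\Sigma_j}$ and $f(s)=\max_j(u\cdot y_j+s\sigma_j)$. For $s\ge0$, a standard normal variable exceeds $s$ with probability between $\frac13e^{-(s+1)^2/2}$ and $e^{-s^2/2}$. Therefore
\[
\frac c{3k}e^{-(s+1)^2/2}\le\mathbb P[u\cdot X\ge f(s)]\le e^{-s^2/2}.
\]
For $s\ge t_0$ we have $s^2-(s-t_0+1)^2\ge t_0^2-1=2\log(9k/c)$. Hence $\mathbb P[u\cdot X\ge f(s-t_0)]\ge3e^{-s^2/2}$.

Take enough samples to estimate all half-spaces within $\frac12e^{-9t_0^2/2}=k^{-O(1)}$. Then $f(s-t_0)\le q_s(u)\le f(s)$ for $s=t_0$ and $s=3t_0$, simultaneously for all $u$. So
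\[
t_0\min_j\sigma_j\le f(2t_0)-f(t_0)\le t_0\phi(u)\le f(3t_0)-f(0)\le3t_0\max_j\sigma_j .
\]
Finally, $\sqrt c\,\sigma_1\le\sigma_j\le\sigma_1/\sqrt c$.\qed

\subsection{Proof of Lemma~\ref{l:wh}}
Let $W=A\Sigma_1A^\top$, and consider $\Psi=\tr W-\log\det W\ge d$. Initially $\tr W\le dK^2$ and $\|W\|\ge K^{-2}$, so $\Psi=O(d\Lambda)$.

In a step of the first kind, $u^\top Wu\le\frac14$, and $\Psi$ changes by $3u^\top Wu-\log4<-\frac12$. In a step of the second kind, $u^\top Wu\ge4$, and $\Psi$ changes by $-\frac34u^\top Wu+\log4<-\frac12$. This bounds the number of steps.

At termination, $1/(2K^2)\le|u|_W\le2K^2$ on the net. Thus $\|W^{1/2}\|\le4K^2$. Every unit vector then has $|u|_W\ge1/(2K^2)-4K^2/(16K^4)=1/(4K^2)$. Rescale, and use $c\Sigma_1\preceq\Sigma_j\preceq\Sigma_1/c$.\qed

\subsection{Proof of Lemma~\ref{l:red}}
Scale so that $\sigma=1$, and add independent $\cN(0,I)$ noise to each sample. Now $I\preceq\Sigma\preceq2I$. We first find a subspace $U$ in which the projected centers are $c^2\sqrt{\dim U}$-separated.

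If $d\le25k/c^3$, take $U=\R^d$. This works because $5w_{\min}^{-1/2}\ge5\sqrt{ck}\ge c^2\sqrt d$.

Otherwise the separation is at least $5w_{\min}^{-1/2}$. Let $W$ be the covariance of $\mu$. In coordinates where $\mu$ is centered and $W=I$, every center has squared norm at most $d/w_{\min}$, so the fourth moments are $\poly(k,d)$. By Chebyshev's inequality, $\poly(k,d)$ samples give $\hat W$ with $\frac12W\preceq\hat W\preceq2W$, with probability $0.99$. Let $U$ be spanned by the top $k$ eigenvectors of $\hat W$. Since $W-\Sigma$ has rank less than $k$, every unit vector $u\perp U$ satisfies
\[
\tfrac12w_{\min}\big(u\cdot(y_i-y_j)\big)^2\le u^\top Wu\le2\lambda_{k+1}(\hat W)\le4\lambda_{k+1}(W)\le8 .
\]
So the projection of $y_i-y_j$ onto $U$ has squared length at least $(25-16)/w_{\min}\ge9ck$, as required.

Next take a random subspace $V\subseteq U$ of dimension $m=\min\{\dim U,\lceil C\log k\rceil\}$. With probability $0.99$, the centers projected onto $V$ are $\frac12c^2\sqrt m$-separated. For each $a\le b$, project the samples onto $V+\operatorname{span}(e_a,e_b)$. The projected mixture has dimension at most $m+2$, condition number at most $2$, and Mahalanobis separation at least $c^2\sqrt m/3$.

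Apply part 1 to each of these mixtures, with accuracy $c^2\epsilon/(100d)$ and with enough repetitions to make its failure probability $1/(100d^2)$. Each run costs $\poly(k,d,1/\epsilon)$. Components found in different runs are matched by their projections onto $V$. The run for $(a,b)$ supplies $e_a\cdot y_j$ and $\Sigma_{ab}$, and any run supplies the weights. Subtract $I$ from the covariance.\qed

\subsection{Proof of Lemma~\ref{l:trunc}}
Fix a unit vector $u$, and let $0\le n\le2d$ and $m=2d+1$.

\emph{The cutoff.} The function $\psi$ is $C^{2d}$, and $|\psi^{(n)}|\le(2m)^n$, because each derivative can be put on a different uniform density. For $\xi$ in the support of $\chi$, we have $|\xi+su|^2/\rho^2=s_0+s_1s+s^2/\rho^2$ with $|s_1|\le3/\rho$. The chain rule gives
\[
|\partial_u^n\chi(\xi)|\le\sum_{l\le n/2}\frac{n!}{l!\,(n-2l)!}(2m)^{n-l}\Big(\frac3\rho\Big)^{n}\le\Big(\frac{6m}\rho\Big)^ne^{n^2/(2m)}\le(30\sqrt d)^n .
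\]

\emph{The Gaussian.} The function $f(\xi)=\int Q(x)\gamma_{\Gamma'}(x)e^{-i\xi\cdot x}dx$ equals $\tilde Q(\xi)e^{-\xi^\top\Gamma'\xi/2}$. Here $\tilde Q$ is a quadratic with $|\tilde Q(\xi)|\le4(1+|\xi|)^2$ on $\mathbb C^d$. For real $\xi$ and complex $s$ with $|s|\le\sqrt d$,
\[
\operatorname{Re}\,(\xi+su)^\top\Gamma'(\xi+su)\ge\tfrac12\xi^\top\Gamma'\xi-|s|^2u^\top\Gamma'u\ge\frac{|\xi|^2}{4\kappa}-2d .
\]
Thus $|f(\xi+su)|\le e^{Cd-|\xi|^2/(16\kappa)}$. Cauchy's estimate yields $|\partial_u^nf(\xi)|\le(2\sqrt d)^ne^{Cd-|\xi|^2/(16\kappa)}$.

\emph{The product.} The function $(1-\chi)f$ vanishes for $|\xi|\le\rho$. By Leibniz's rule,
\[
\int\big|\partial_u^n((1-\chi)f)\big|\le(32\sqrt d)^ne^{Cd}\int_{|\xi|\ge\rho}e^{-|\xi|^2/(16\kappa)}d\xi\le d^{n/2}e^{Cd-\rho^2/(32\kappa)} .
\]
Take $u=x/|x|$ and integrate by parts $n$ times in the inversion formula. This bounds $(|x|/\sqrt d)^n\,|(I-T_\rho)(Q\gamma_{\Gamma'})(x)|$ by $e^{Cd-\rho^2/(32\kappa)}$. Combine the cases $n=0$ and $n=2d$.\qed

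\subsection{Proof of Lemma~\ref{l:level}}
We have $|x|_{\Gamma^{-1}}\ge|x|$ and $c\le kw_j\le1/c$. Keeping one term for the lower bound, and using Lemma~\ref{l:pack} for the upper bound, we get
\[
e^{-Cd}e^{-r(x)^2/2}\le g(x)\le e^{Cd}e^{-(1-\theta)r(x)^2/2}\sum_je^{-\theta|x-m_j|^2/2}\le e^{CH}e^{-(1-\theta)r(x)^2/2}.
\]
Note that $(1-\theta)^2\le1-\theta$ and $(1-\theta)(1+\theta)^2\ge1+\theta/2$. So for large $C_1$ and $s\in\{t,2t\}$,
\[
r(x)\le(1-\theta)s\ \Rightarrow\ g(x)\ge2e^{-s^2/2},\qquad r(x)\ge(1+\theta)s\ \Rightarrow\ g(x)<\tfrac12e^{-s^2/2}.
\]
We also take $C_1$ so large that $\sqrt{\kappa d}/2\le\theta t$.

Lemmas~\ref{l:trunc} and~\ref{l:pack} give $|T_\rho g-g|\le e^{CH-\rho^2/(32\kappa)}$ everywhere. Hence, for a suitable $\rho^2=O(H)$, formula \eqref{e:mc} estimates $g(x)$ within $\frac12e^{-2t^2}$ at cost $k^{O(1)}e^{O(H/\eta)}$.

Do this at every integer point within $2\sqrt{d/\eta}+2t$ of some anchor scaled by $\eta^{-1/2}$. There are $k^{O(1)}e^{O(H/\eta)}$ such points, and they include all integer points with $r(x)\le2t$. Let $A_s$ consist of those whose estimate is at least $e^{-s^2/2}$. For small $\delta$, we keep the number of anchors at $O(k\log k)$ by repeating the whole algorithm and taking a majority, so that the cost grows only by the factor $\log(2/\delta)$.\qed

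\subsection{Proof of Lemma~\ref{l:halve}}
For a unit vector $u$, let $h_s(u)=\max_{x\in A_s}u\cdot x$ and $h_0(u)=\max_ju\cdot m_j$. The outer inclusion in Lemma~\ref{l:level} gives $h_s(u)\le h_0(u)+(1+\theta)s|u|_\Gamma$.

For the reverse bound, let $j$ attain $h_0(u)$. Round the point $m_j+(1-2\theta)s\,\Gamma u/|u|_\Gamma$ to $\Z^d$. This moves it by at most $\sqrt{\kappa d}/2\le\theta s$ in the norm $|\cdot|_{\Gamma^{-1}}$. The rounded point therefore lies in $A_s$, and $h_s(u)\ge h_0(u)+(1-3\theta)s|u|_\Gamma$.

The unknown $h_0$ cancels in $\varphi(u)=(h_{2t}(u)-h_t(u))/t$, and we obtain
\[
(1-7\theta)|u|_\Gamma\le\varphi(u)\le(1+5\theta)|u|_\Gamma .
\]
So $|\varphi(u)^2-u^\top\Gamma u|\le14\theta$. By linear programming, find a symmetric $\hat\Gamma$ with $|\varphi(u)^2-u^\top\hat\Gamma u|\le15\theta$ on a $\frac14$-net. The matrix $\Gamma$ shows that this is feasible with slack. Then $\|\hat\Gamma-\Gamma\|\le58\theta<\frac18$.

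The new residual covariance is $\eta(\Gamma-\hat\Gamma+\frac38I)$. It lies between $\frac\eta4I$ and $\frac\eta2I$, and $\kappa\ge2$.\qed

\subsection{Proof of Lemma~\ref{l:peaks}}
For real $x,u$ and real symmetric $\Sigma$, the point $z=(1+i)x+(1-i)u$ satisfies $\operatorname{Re}\frac12z^\top\Sigma z=2x^\top\Sigma u$. Hence
\[
\frac{\ell_j(s,t)-\log w_j}R=(\omega+s)\cdot y_j+\frac\lambda{2R}\,t\cdot y_j+\lambda(\omega+s)^\top\Sigma_jt-\frac{|s|^2+|t|^2}2 .
\]
The Hessian of the right side is within $\lambda\le\frac12$ of $-I$. The maximizer $p_j=(s_j,t_j)$ solves
\begin{equation}\label{e:crit}
s_j=y_j+\lambda\Sigma_jt_j,\qquad t_j=\lambda\Sigma_j(\omega+s_j)+\tfrac\lambda{2R}y_j .
\end{equation}
With probability $0.99$ we have $|\omega|\le10\sqrt d$. Then \eqref{e:crit} gives $|t_j|\le2\lambda(|\omega|+2|y_j|)\le C\lambda\sqrt N$ and $|s_j|\le C\sqrt N$, with $C$ independent of $\lambda$.

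Fix $i\ne j$, and put $E=\Sigma_i-\Sigma_j$ and $y=y_i-y_j$. Note that $\|E\|\le1$. Since $\nabla\ell_j(p_j)=0$,
\[
R^{-1}\nabla\ell_i(p_j)=\Big(y+\lambda Et_j,\ \ \lambda\big(E(\omega+s_j)+\tfrac1{2R}y\big)\Big).
\]
The norm of this vector is at most $\frac32|p_i-p_j|$, so it suffices to bound one block from below.

If $|y|\ge\beta\sqrt N$, the first block has norm at least $(\beta-C\lambda^2)\sqrt N$. We fix $\lambda$ so that this is at least $\beta\sqrt N/2$.

Otherwise $\|E\|_F\ge\beta\sqrt N$. Since $d\le r_0N$ and $\|E\|\le1$, the matrix $E^2$ has $m\ge\beta^2N/2$ eigenvalues that are at least $\beta^2/(2r_0)$. By \eqref{e:crit}, $\omega+s_j$ equals $(I-\lambda^2\Sigma_j^2)^{-1}\omega$ plus a deterministic vector. Thus $E(\omega+s_j)+y/(2R)$ is Gaussian with covariance at least $E^2$. Project it onto the span of those $m$ eigenvectors, and multiply the maximum of its density by the volume of a ball. For small $\tau$ this gives
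\[
\mathbb P\Big[\big|E(\omega+s_j)+\tfrac1{2R}y\big|\le\tau\sqrt N\Big]\le\big(4er_0\tau^2/\beta^4\big)^{m/2}\le\big(4er_0\tau^2/\beta^4\big)^{\beta^2N/4}.
\]
A small constant $\tau$ makes this at most $e^{-9N}\le1/(100k^2)$. A union bound over pairs proves the lemma with $\delta_0=\frac23\min\{\beta/2,\lambda\tau\}$.\qed

\subsection{Proof of Lemma~\ref{l:read}}
For every $l$ and every $q\in\cS$,
\[
G_l(z_0+hq)/G_l(z_0)=\exp\big(h\,q\cdot(y_l+\Sigma_lz_0)+\tfrac12h^2q^\top\Sigma_lq\big).
\]
The exponent has modulus at most $2\sqrt2hZ+h^2\le0.03$. This proves the last assertion. It also shows that principal logarithms of the observed ratios give the exponent for $l=j$ within $C\zeta$.

Interpolate on $\cS$. The quadratic coefficients give $\Sigma_j$ within $CdZ^2\zeta$. The linear coefficients then give $y_j$ within $CdZ^3\zeta$. In both cases we keep real parts. Finally, $\log w_j=\log|G_j(z_0)|-\operatorname{Re}(z_0\cdot y_j+\frac12z_0^\top\Sigma_jz_0)$ is obtained within $CdZ^4\zeta$.\qed

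\subsection{Proof of Proposition~\ref{p:sq}}
Let $\Phi$ be the standard normal distribution function, and put $x_j=\Phi^{-1}((j-\frac12)/k)$ for $1\le j\le k$. These points are $2/k$-separated, and $x_j^2\le2\log k$. Their empirical distribution function differs from $\Phi(x)$ by at most $\min\{1/k,e^{-x^2/2}\}\le k^{-1/2}e^{-x^2/4}$.

Let $\mathsf h_n$ be the orthonormal Hermite polynomials, and let $m=\lfloor a\log k\rfloor$ for a small absolute constant $a$. We have $\sqrt{n!}\,\mathsf h_n(x)=\E(x+i\xi)^n$ for standard normal $\xi$, and $\mathsf h_n'=\sqrt n\,\mathsf h_{n-1}$. It follows that $|\mathsf h_n(x)|+|\mathsf h_n'(x)|\le C^me^{x^2/20}$ for $n\le m$. Integrating by parts, the matrix $\mathsf G_{nl}=\frac1k\sum_j\mathsf h_n(x_j)\mathsf h_l(x_j)$, $0\le n,l\le m$, is within $C^mk^{-1/2}$ of $I$. Set
\[
w_j=\frac1k\sum_{n\le m}(\mathsf G^{-1})_{0n}\mathsf h_n(x_j).
\]
Then $\sum_jw_j\mathsf h_l(x_j)$ equals $1$ for $l=0$ and vanishes for $1\le l\le m$. Also $|kw_j-1|\le C^mk^{-2/5}\le\frac12$.

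For a unit vector $v$, let $\mu_v$ be the mixture with these weights, centers $\sqrt{1-k^{-4}}\,x_jv$, and covariance $I-(1-k^{-4})vv^\top$. It has the stated parameters. Its density relative to $\cN(0,I)$ is at most $\max_jk^2e^{x_j^2/2}\le k^3$. This density has the form $1+f_v$, with $f_v(x)=\sum_{n>m}\alpha_n\mathsf h_n(v\cdot x)$ and $\sum_n\alpha_n^2\le k^3$. Hence $|\langle f_u,f_v\rangle|\le k^3|u\cdot v|^m$ in $L^2(\cN(0,I))$.

Choose a constant $\vartheta\le\frac12$ with $k^3\vartheta^m\le\frac12k^{-2A}$. Random choice gives a set $V$ of $e^{\Omega(\vartheta^2d)}$ unit vectors with pairwise inner products at most $\vartheta$ in absolute value. Suppose that a query has inner product exceeding $k^{-A}$ in absolute value with $s$ of the functions $f_v$. Cauchy--Schwarz, applied to their signed sum, gives $s^2k^{-2A}\le sk^3+\frac12s^2k^{-2A}$. So $s\le2k^{2A+3}$.

Answer every query according to $\cN(0,I)$. For $k^A$ queries, these answers are valid for all but $2k^{3A+3}$ of the $v\in V$. The resulting output is accurate for at most one $v$. For large $B$, the success probability averaged over $V$ is therefore below $9/10$.\qed

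\section{Analysis of Algorithms~\ref{a:sh} and~\ref{a:pe}}

\subsection{Proof of Proposition~\ref{p:sh}}
It suffices to obtain failure probability $0.01$, since a majority over repeated runs then gives the general case.

\emph{Steps 1 and 2.} Every stage that is visited has $\eta\ge\Delta^2/(2\kappa L^2d)$. Therefore
\[
H/\eta=d/\eta+\kappa d^2/\Delta^2=O(d^2/\Delta^2).
\]
There are $O(1+\log(d/\Delta^2))$ stages, so these steps run within the stated time.

At the last stage $H\le2d$, so $t\le C\sqrt d$, with $C$ independent of $L$. The set $A_t$ contains the integer point nearest to each $m_j$, and each of its points is within $2t$ of some $m_j$. If $L\sqrt d>10t$, the groups correspond exactly to the components, and $|v_j-m_j|\le C\sqrt d$.

\emph{A neighborhood of the truth.} Let $P_j^*=\log(kw_j\gamma_\Gamma(\cdot-m_j))$. For tuples of real quadratics put $\|P\|=\max_j\max_{v_j+\cS}|P_j|$. Suppose that $\|Q\|\le1$. By the last fact in Appendix~\ref{s:tech}, the expansion of $Q_j$ about any point within $C\sqrt d$ of $v_j$ has coefficients of absolute sum at most $e^{Cd}$.

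Completing the square now gives a constant $C_3$, independent of $L$, with the following property. On the ball $\mathcal B=\{P:\|P-P^*\|\le e^{-C_3d}\}$ we have $e^{P_j}=\omega_j\gamma_{\Gamma_j}(\cdot-m_j')$, where
\begin{equation}\label{e:par}
|\log(\omega_j/(kw_j))|+|m_j'-m_j|+\|\Gamma_j-\Gamma\|_F\le e^{Cd}\|P-P^*\|\le\frac1{2\kappa}.
\end{equation}

\emph{The remainder is a contraction.} The derivative of $\cR_j$ at $P\in\mathcal B$, in a direction $Q$ with $\|Q\|\le1$, is
\[
\sum_{l\ne j}Q_le^{P_l}-\sum_l(I-T)(Q_le^{P_l}).
\]
The function $\cR_j(P)$ itself is the case $Q_l\equiv1$. Let $x\in v_j+\cS$. For large $L$, the points $m_l'$ are $\sqrt d$-separated, and $|x-m_l'|\ge L\sqrt d/2$ for $l\ne j$. So for $l\neq j$,
\[
|Q_le^{P_l}(x)|\le e^{Cd-|x-m_l'|^2/8}\le e^{Cd-L^2d/64}\,e^{-|x-m_l'|^2/16}.
\]
Lemma~\ref{l:pack} now bounds the first sum. Lemmas~\ref{l:trunc} and~\ref{l:pack} bound the second. Hence, on $v_j+\cS$ and for $P\in\mathcal B$,
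\[
|\cR_j(P)|\le\nu,\qquad|\cR_j(P)-\cR_j(P^*)|\le\nu\|P-P^*\|,\qquad\text{where }\nu=e^{Cd-L^2d/(32\kappa)}.
\]

\emph{Step 3.} We have $Tg=e^{P_j^*}+\cR_j(P^*)$, and $e^{P_j^*}\ge e^{-Cd}$ on $v_j+\cS$. Evaluate $Tg$ and $Tg-\cR_j(P^n)$ on these points within $\tau$. If $L$ is large and $\tau\le e^{-Cd}$, the logarithms are defined, and as long as $P^n\in\mathcal B$,
\[
\|P^0-P^*\|\le e^{Cd}(\nu+\tau),\qquad\|P^{n+1}-P^*\|\le e^{Cd}\big(\nu\|P^n-P^*\|+\tau\big).
\]
Fix $L$ so that $e^{Cd}\nu\le\frac12e^{-C_3d}$. This is possible because no $C$ depends on $L$. For $\epsilon'<1$, take $\tau$ with $e^{Cd}\tau=\frac14\epsilon'e^{-C_3d}$. All iterates then stay in $\mathcal B$, and $\|P^n-P^*\|\le\epsilon'$ after $O(1+\log(1/\epsilon'))$ iterations.

Take $\epsilon'=\epsilon e^{-Cd}$. By \eqref{e:par}, \eqref{e:white} and $\eta\le1$, the output has accuracy $\epsilon$. The number of evaluations, and the cost of each by \eqref{e:mc}, are at most $(k/\epsilon)^{O(1)}e^{O(d^2/\Delta^2)}$. A union bound over them completes the proof.\qed

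\subsection{Proof of Proposition~\ref{p:pe}}
Work on the event of Lemma~\ref{l:peaks}. Put $B=R\delta_0^2N$ and $\zeta=e^{-B/5}$. We have $N\ge\log2$, $d\le r_0N$ and $Z=CR\sqrt N$. So by taking $R$ large, we can make any fixed power of $kdZR$ smaller than $e^{aB}$, for any fixed $a>0$. We use this repeatedly.

There are $k^{O(1)}$ probes, and $\E|e^{z\cdot X}|^2\le k^{O(1)}$ at each. By Chebyshev's inequality, $k^{O(1)}/\epsilon^2$ samples ensure, with probability $0.99$, that
\begin{equation}\label{e:noise}
|\tilde M-M|\le\tfrac12\zeta\epsilon e^{-4K_0N}\qquad\text{at all probes.}
\end{equation}
The rest of the argument is deterministic.

\emph{The invariant.} We show by induction that distinct records belong to distinct components, and that the record of component $j$ satisfies
\begin{equation}\label{e:inv}
|\text{label}-p_j|\le0.03\,\delta_0\sqrt N,\qquad\operatorname{err}_j\le\frac{\alpha_j}{10(1+Z)^2}.
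\end{equation}
For a component without a record, put $\alpha_j=1$. Let $F_j=G_j-(1-\alpha_j)\hat G_j$, so that $\tilde F=\sum_jF_j+(\tilde M-M)$.

By \eqref{e:inv}, a component with a record has $|\hat G_j/G_j-1|\le\alpha_j/5$ at all probes. Hence, for every $j$,
\[
\tfrac12\alpha_j|G_j|\le|F_j|\le2\alpha_j|G_j| .
\]
A level is halved only when it exceeds $\epsilon e^{-3K_0N}$. So \eqref{e:noise} gives $|\tilde M-M|\le\zeta\alpha_j|G_j|$ at all probes, for every $j$.

\emph{One term dominates at $\hat p$.} Let $V=\max_l(\log\alpha_l+\ell_l(p_l))$. By Lemma~\ref{l:peaks},
\begin{equation}\label{e:bump}
\ell_l(p_l)-\tfrac34R|p-p_l|^2\le\ell_l(p)\le\ell_l(p_l)-\tfrac14R|p-p_l|^2 .
\end{equation}
Consider the point of $\mathcal G$ nearest to the peak that attains $V$. There, that component contributes at least $\frac12e^{V-B/10^4}$ to the objective in step 1. The others, whose peaks are at distance at least $0.99\,\delta_0\sqrt N$, contribute at most $2ke^{V-0.24B}$ in total. The sampling error contributes at most $\zeta e^V$ at any point of $\mathcal G$. So the objective at $\hat p$ is at least $\frac14e^{V-B/10^4}$.

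Consequently some $j$ satisfies
\begin{equation}\label{e:top}
\alpha_je^{\ell_j(\hat p)}\ge\frac1{16k}e^{V-B/10^4}\ge e^{V-B/5000}.
\end{equation}
By \eqref{e:bump}, $|\hat p-p_j|\le0.03\,\delta_0\sqrt N$. Step 2 therefore selects or creates the record of component $j$.

Every other peak is at distance at least $0.97\,\delta_0\sqrt N$ from $\hat p$. So $\alpha_le^{\ell_l(\hat p)}\le e^{V-0.23B}$ for $l\ne j$. Together with \eqref{e:top} and the last assertion of Lemma~\ref{l:read}, this gives
\[
\sum_{l\ne j}|F_l|\le\zeta\alpha_j|G_j|\qquad\text{on }z(\hat p)+h\cS .
\]

\emph{The update.} On the same points,
\[
\tilde F+(1-\alpha_j)\hat G_j=G_j+\sum_{l\ne j}F_l+(\tilde M-M),
\]
which equals $G_j$ up to a relative error $2\zeta\alpha_j$. By Lemma~\ref{l:read}, the new estimate has
\[
\operatorname{err}_j\le CdZ^4\zeta\alpha_j\le\frac{\alpha_j/2}{10(1+Z)^2}.
\]
Thus \eqref{e:inv} holds after the level is halved. No other record has changed.

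\emph{Termination.} Each round but the last halves a level that exceeds $\epsilon e^{-3K_0N}$. So there are $O(k\log(k/\epsilon))$ rounds, each of polynomial cost. By \eqref{e:top}, $|\ell_l|\le K_0N$ and $B\le K_0N$, the selected component has $\alpha_j\ge e^{-3K_0N}\max_l\alpha_l$. When the algorithm stops, all levels are therefore at most $\epsilon<1$. Every component then has a record, and \eqref{e:inv} gives $\operatorname{err}_j\le\epsilon$ for all $j$.\qed

\end{document}
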